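# A Short Proof of 2-Competitiveness for the Online Traveling Salesman Problem with Service Flexibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Traveling Salesman Problem (TSP) with service flexibility, requests arrive over time in a metric space. A server pays the time of its final return to the origin, plus a penalty for each request it never serves. Jaillet and Lu gave a 2.28-competitive algorithm that uses an exact offline solver, and later reached the optimal deterministic ratio of 2.

We give a short, self-contained proof that the ratio 2 is attained in every metric space, again with an exact offline solver. Our algorithm consists of one departure rule, and its analysis consists of two inequalities and two cases. On the real line it runs in polynomial time. If only a polynomial-time $\rho$-approximation is available for the offline problem, the same argument gives a polynomial-time algorithm with ratio $\rho+\frac{1+\sqrt{1+8\rho}}{4}\le 1.5\rho+0.5$.

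## 1 Introduction

A server that may decline requests has to decide both when to leave its depot and whether the trip is worth making. One approach is to follow the optimal offline solution as it changes with each arrival. The analysis must then relate these successive solutions to each other and to the position of the server.

We show that this tracking is unnecessary. The server can wait until the clock reaches the value of its best plan, *penalties included*, and then carry out that plan if doing so lowers its cost.

### 1.1 Definitions for the Online and Offline Problems

We use the model of Jaillet and Lu [6].

> **The TSP with Flexible Service**
>
> **Instance:** A metric space with an origin, and finitely many requests $(l_i,r_i,p_i)$, $1\le i\le n$. Request $i$ can be served at location $l_i$ at or after its release date $r_i\ge0$, and carries a penalty $p_i\ge0$. The server starts at the origin at time 0, and either waits or moves at unit speed.
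>
> **Objective:** Minimize the makespan plus the penalties of the requests never served. The makespan is the time at which the server has completed its services and is at the origin for good.
>
> **Offline version:** The whole instance is known in advance.
>
> **Online version:** Request $i$ becomes known at time $r_i$, and $n$ is unknown. The decision to serve a request may be postponed.

An online algorithm is *$c$-competitive* if, on every instance, its cost is at most $c$ times the offline optimum. We write $p(R)$ for the total penalty of a set $R$ of requests. Our only subroutine is the offline problem with all release dates set to zero.

> **Static subproblem**
>
> Given a set $R$ of requests, choose $X\subseteq R$ and a closed tour from the origin through $X$, so as to minimize the length of the tour plus $p(R\setminus X)$. Denote the minimum by $f(R)$.

### 1.2 Our Contributions

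The main theorem of [6] (Theorem 5 there) provides a $\frac{5+\sqrt{17}}4$-competitive algorithm for a general metric space, given an exact offline solver. Our Theorem 2 proves this guarantee under the same assumptions, with the constant lowered to 2. We obtain it with a different algorithm, and make no claim about the particular algorithms of [6] or about its lookahead model.

The ratio 2 is already known [7], so our contribution is the proof. The general-metric argument of [6] uses an induction on the requests, estimates on the position of a server whose tour is interrupted, and a recurrence for the optima of prefixes of the input. Ours needs none of these. It fixes one offline solution and examines at most one online tour.

The same proof gives 2-competitive polynomial-time algorithms on the half-line and the line, which require separate analyses in [6, Theorems 2 and 4]. A small modification improves the ratio $1.5\rho+1$ of [6, Theorem 6] by at least $0.5$. For completeness, we also include a short proof of the lower bound.

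### 1.3 Literature Review

Ausiello et al. [4] proved that 2 is the optimal deterministic ratio for general metric spaces when every request must be served. Ascheuer, Krumke and Rambau [2] obtained this ratio for dial-a-ride problems with their algorithm Smartstart. It starts a tour only when the tour's length is at most the current time, and never interrupts it. We borrow from [2] this form of waiting, as well as the idea of bounding the cost of late requests by the final part of the offline route. Our ratio for approximate solvers is the one Smartstart achieves without penalties.

Ausiello, Bonifaci and Laura [3] gave a $7/3$-competitive algorithm for a problem with both penalties and a quota. Jaillet and Lu [6] studied the present model. Their algorithms ReOpt and AE already compare the cost of a new route with the cost of leaving things as they are, and we borrow this test too.

The closest result is in their later paper [7], which gives a 2-competitive algorithm for general metric spaces. As we recall it, that algorithm also waits at the origin and ignores some arrivals. It is built from optimal routes for prefixes of the input and shortcuts of those routes, and is analyzed through several lemmas. We did not have the full text of [7] at hand, so our comparison with its proof rests on this recollection.

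The step that makes our proof short is to count the penalties left behind in Smartstart's waiting rule. The elapsed time then pays for both the tour and the requests it omits, so we never need to ask whether the offline server would have served them.

**Outline:** Section 2 treats the static subproblem and the lower bound on the line. Section 3 proves the main theorem, independently of Section 2, and then its polynomial-time version. Section 4 concludes.

## 2 Online TSP with Service Flexibility on $\mathbb R_+$ and $\mathbb R$

### 2.1 Polynomial-Time Algorithm for the Static Subproblem

A shortest closed tour covering an interval $[a,b]\ni0$ has length $2(b-a)$. Hence
$$f(R)=\min_{a\le0}\Big\{-2a+\sum_{i\in R:\,l_i<a}p_i\Big\}+\min_{b\ge0}\Big\{2b+\sum_{i\in R:\,l_i>b}p_i\Big\}.$$
Each minimum is attained at 0 or at a request location. Sorting and taking partial sums therefore solves the subproblem in $O(n\log n)$ time.

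### 2.2 Lower Bound on Competitive Ratios

The following is [6, Theorem 1]. We use the same adversary, with equally spaced locations in place of geometrically spaced ones.

**Theorem 1.** *No deterministic online algorithm on $\mathbb R_+$ or $\mathbb R$ is $c$-competitive with $c<2$.*

*Proof.* Run a $c$-competitive algorithm on $n$ requests with $l_i=n+1-i$ and $r_i=n-1+i$, where $p_i=2$ for $i<n$ and $p_n=2n$. The optimum on the first $k$ requests is at most $2k$. Indeed, for $k<n$ one can reject them all, and for $k=n$ one can go to the point $n$ and serve them all on the way back.

If the online server never moves, it pays $4n-2$, so $c\ge2-1/n$. Otherwise, let $t_0$ be the time at which it first leaves the origin. We have $t_0\ge r_1$, since it cannot move on the empty instance. Let $k$ be the largest index with $r_k\le t_0$, and present only the first $k$ requests. The server still leaves at $t_0$.

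If it serves nothing, its penalties are at least $2k$. If the farthest request it serves is $j$, its travel and penalties total at least $2(n+1-j)+2(j-1)=2n\ge2k$. In both cases
$$c\ \ge\ \frac{r_k+2k}{2k}\ =\ \frac32+\frac{n-1}{2k}\ \ge\ 2-\frac1{2n}.$$
Letting $n\to\infty$ gives $c\ge2$. ∎

## 3 Online TSP with Service Flexibility on a General Metric Space

### 3.1 A 2-Competitive Algorithm

Our server makes uninterrupted closed tours from the origin. It is *busy* strictly between the start and the end of a tour, and *free* at all other times. A request is *pending* if it has been released and has not been assigned to a tour. The *bill* is the finishing time of the most recently started tour (0 if there is none), plus the penalties of the pending requests.

Let $R(t)$ and $B(t)$ be the pending set and the bill at time $t$, taken after the releases at $t$ and before any departure at $t$. Put $F(t)=f(R(t))$. We call the algorithm WI, for "Wait and Improve".

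> **Algorithm WI**
>
> A free server waits at the origin until the current time $t$ satisfies both
>
> (i) $F(t)\le t$, and
>
> (ii) $t+F(t)<B(t)$.
>
> It then follows an optimal static tour for $R(t)$ to its end, and applies the rule again.

The bill changes in only two ways: a release raises it by the new penalty, and a departure at time $t$ lowers it to $t+F(t)$. Its final value is the cost $C_{\rm WI}$ of the algorithm. A tour may have length zero. In that case the rule is reapplied at once to the updated data, which can only lower the bill further.

The algorithm is well defined. While the server waits between releases, $F$ and $B$ are constant and the conditions read $F\le t<B-F$, so a first such time exists if any does. By (ii), every tour serves at least one request, so there are at most $n$ tours.

**Theorem 2.** *In every metric space, Algorithm WI with an exact solver for the static subproblem is 2-competitive.*

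*Proof.* Fix an optimal offline solution. Let $S$ be the set it serves, $T$ its makespan, $P$ its total penalty, and $C=T+P$. Let $N(t)$ be the total penalty of the requests released strictly after $t$. Call a time $t$ *ready* if the server is free and $F(t)\le t$.

At a ready time $t$, the server brings its bill down to $t+F(t)$ unless the bill is already that low. Afterwards the bill rises only through releases. Hence
$$C_{\rm WI}\le t+F(t)+N(t)\qquad\text{for every ready } t. \tag{1}$$
The offline route shows that $F(t)\le T+p(R(t)\setminus S)$. If $t\ge T$, the requests released after $t$ lie in neither $S$ nor $R(t)$. Hence
$$F(t)+N(t)\le C\qquad\text{for every } t\ge T. \tag{2}$$
In particular, every time $t\ge C$ at which the server is free is ready. There are two cases.

1. *Some $t\in[T,C]$ is ready.* Then (1) and (2) give $C_{\rm WI}\le t+C\le2C$.

2. *No time in $[T,C]$ is ready.* Then at time $C$ the server is busy, on a tour that starts at some $s<C$ and ends at some $u>C$. Both $s$ and $u$ are ready, and so $s<T$. Let $Q$ be the total penalty left pending when this tour starts. The bill just after the departure is
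$$u+Q\le s+F(s)\le 2s.$$
The offline server visits all requests of $S$ released after $s$, and reaches the origin, during $[s,T]$. Traversing this part of its route in both directions gives a closed tour through them of length at most $2(T-s)$. Every other request that is pending at $u$, or released after $u$, was either left pending at $s$ or lies outside $S$. Thus $F(u)+N(u)\le2(T-s)+Q+P$, and (1) gives
$$C_{\rm WI}\le (u+Q)+2(T-s)+P\le 2T+P\le2C.\qquad∎$$

The static subproblem needs to be solved only at releases and at the ends of tours, hence at most $2n$ times. Together with Section 2, this gives the following.

**Corollary 1.** *On $\mathbb R_+$ and on $\mathbb R$, Algorithm WI runs in polynomial time, and its ratio of 2 is optimal among deterministic algorithms.*

### 3.2 A Polynomial-Time Algorithm

Now suppose that a polynomial-time algorithm returns, for each $R$, a static solution of value $A(R)\le\rho f(R)$, where $\rho\ge1$. Put
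$$\kappa=\frac{1+\sqrt{1+8\rho}}4,\qquad\text{so that}\qquad \kappa(2\kappa-1)=\rho\quad\text{and}\quad 1\le\kappa\le\frac{\rho+1}2\le\rho.$$

To avoid multiplying the penalty $Q$ by $\rho$, we give the server a second candidate tour. Let $R'(t)$ consist of the requests of $R(t)$ released after the last departure before $t$, with $R'(t)=R(t)$ if there was no such departure.

> **Algorithm WI($\rho$)**
>
> Run WI with
> $$F(t)=\min\big\{A(R(t)),\ A(R'(t))+p(R(t)\setminus R'(t))\big\},$$
> using the tour that attains this minimum. Replace condition (i) by $F(t)\le(2\kappa-1)t$.

**Theorem 3.** *In every metric space, given a polynomial-time $\rho$-approximation for the static subproblem, Algorithm WI($\rho$) runs in polynomial time and is $(\rho+\kappa)$-competitive.*

*Proof.* The algorithm makes $O(n)$ calls to the approximation. Keep the notation of the previous proof, with "ready" referring to the new condition (i). Inequality (1) is unchanged. The first candidate gives
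$$F(t)+N(t)\le\rho C=(2\kappa-1)\kappa C\qquad\text{for every } t\ge T.$$
So every time $t\ge\kappa C$ at which the server is free is ready.

1. *Some time in $[T,\kappa C]$ is ready.* By (1), the cost is at most $\kappa C+\rho C$.

2. *No time in $[T,\kappa C]$ is ready.* As before, some tour starts at a ready time $s<T$ and ends at a ready time $u>\kappa C$. Now $u+Q\le s+F(s)\le2\kappa s$. The requests of $S$ released after $s$ lie on a closed tour of length at most $m=\min\{T,2(T-s)\}$. The second candidate therefore gives $F(u)+N(u)\le Q+\rho(m+P)$. Using (1), then $2s\le2T-m$, and finally $m\le T$, we bound the cost by
$$2\kappa s+\rho(m+P)\ \le\ 2\kappa T+(\rho-\kappa)m+\rho P\ \le\ (\rho+\kappa)C.\qquad∎$$

With the 2-approximation of Goemans and Williamson [5], the ratio is below $3.29$, compared with $1.5\rho+1=4$. With the $3/2$-approximation in the recent preprint of Alimi [1], it is below $2.66$, compared with $3.25$.

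## 4 Conclusions

The optimal deterministic ratio for the online TSP with service flexibility follows from a rule that looks only at the clock, the current bill and one static subproblem. A departure at time $s$ leaves a bill of at most $2s$. If the offline server finishes at a time $T>s$, the later requests that it serves cost at most $2(T-s)$ more. The departure time cancels, and this is why the proof needs no information about earlier tours or earlier optima.

## References

[1] M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.

[2] N. Ascheuer, S. O. Krumke and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. *Proc. STACS 2000*, LNCS 1770, 639–650.

[3] G. Ausiello, V. Bonifaci and L. Laura. The online prize-collecting traveling salesman problem. *Information Processing Letters* 107 (2008), 199–204.

[4] G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie and M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica* 29 (2001), 560–581.

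[5] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24 (1995), 296–317.

[6] P. Jaillet and X. Lu. Online traveling salesman problems with service flexibility. *Networks* 58 (2011), 137–146.

[7] P. Jaillet and X. Lu. Online traveling salesman problems with rejection options. *Networks* 64 (2014), 84–95.
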